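# A Short Proof of the Rate Optimality of UPT in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a regression with rare and weak signals, a natural goal is to miss as few signals as possible at a given false discovery rate. Ji and Zhao proposed the UPT method for this purpose. Their main theorem says that it controls the marginal false discovery rate asymptotically and has a marginal false non-discovery rate of optimal order. We give a short, self-contained proof. One deterministic inequality traces testing errors to large values of a local Gaussian maximum, and a union bound completes the argument. The proof covers every parameter value for which their tuning is defined, and it weakens two assumptions. It also applies to estimated tuning parameters, where the original statement needs a correction. Counterexamples show that the parameter range cannot be enlarged and that the correction is needed.

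## 1 Introduction

Many studies record one response and far more predictors than subjects, and ask which predictors matter. We work with the linear model
$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,I_n),\tag{1}$$
where $X$ is $n\times p$, and test $H_j:\beta_j=0$ for $1\le j\le p$. Call $j$ a *signal* if $\beta_j\ne0$. Let $\theta_j$ indicate that $j$ is a signal, and let $\delta_j$ indicate that $H_j$ is rejected. A procedure is judged by
$$\mathrm{mFDR}=\frac{E\sum_j(1-\theta_j)\delta_j}{E\sum_j\delta_j},\qquad 
\mathrm{mFNR}=\frac{E\sum_j\theta_j(1-\delta_j)}{E\sum_j(1-\delta_j)}.$$
These are marginal forms of the false discovery rate and of its type II counterpart (Benjamini and Hochberg, 1995; Genovese and Wasserman, 2002).

Error rates have been studied extensively under the rare/weak calibration used by Donoho and Jin (2004). Ji and Jin (2012) introduced the screen-and-clean method UPS and proved that its Hamming error has the optimal rate. Jin, Zhang and Zhang (2014) treated more general sparse designs by graphlet screening. Trade-offs between the two kinds of error were obtained by Rabinovich et al. (2020) for sequence models, and by Ke, Liu and Ma (2020) for knockoffs and related methods.

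Ji and Zhao (2014) retuned UPS for testing and called the result Univariate Penalization for Testing (UPT). Their main result, Theorem 3.2, states that UPT controls the mFDR and has a rate optimal mFNR. Li and Zhong (2017) obtained an analogue for two-sample means. The proof of Ji and Zhao is the only one we know for UPT. It bounds a weighted Hamming risk, sums over the connected subgraphs that can survive screening, and analyzes each through its numbers of true and false positives and negatives. The main estimates are adapted from the proofs of Ji and Jin, and the analysis is then repeated at higher precision to reach the prescribed level.

In this article we replace that argument by two observations. First, whenever the UPT penalty is defined, the probability of two signals near a given coordinate is within the target error rate. Hence configurations with several signals need no analysis. Second, when at most one signal is nearby, a single inequality shows that an error forces a large value of a Gaussian statistic independent of $\beta$. Only one case needs a sharp constant, and there the statistic is a single standard normal variable.

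Several ingredients come from Ji and Jin (2012): the Gaussian approximation of $X'Y$, the smallness of the components after screening, and the comparison of the fitted criterion with its value at the true support. They also use an upper bound on the signal strength to make cancellation between signals negligible during screening. We prove what we need and invoke no result of that paper or of Ji and Zhao.

Section 2 gives the model and the lower bound. Section 3 describes UPT and states the upper bounds, and Section 4 gives the counterexamples. Section 5 concludes. All proofs are in Section 6.

## 2 The Rare/Weak Model and Lower Bound

Fix $0<\vartheta<1$ and $r>0$. In (1), let $X$, $\beta$ and $\epsilon$ be independent, with
$$\beta_j\overset{\rm iid}{\sim}(1-\pi_1)h_0+\pi_1h_1,\qquad \pi_1=p^{-\vartheta}.\tag{2}$$
Here $h_0$ is the point mass at zero, and $h_1$ is a distribution with no mass at zero that may depend on $p$. Put
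$$\tau=\sqrt{2r\log p},\qquad s=\sqrt{2\vartheta\log p},\qquad \zeta=(\sqrt r-\sqrt\vartheta)^2,$$
so that $e^{-s^2/2}=\pi_1$ and $e^{-(\tau-s)^2/2}=p^{-\zeta}$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Definition 2.1** (Ji and Jin, 2012). A multi-log term $L_p$ is a positive sequence of the form $p^{o(1)}$. It may change from one occurrence to the next.

The following lower bound identifies the target rate. It contains Theorem 2.3 of Ji and Zhao and also covers the random design of Section 3.

**Theorem 2.1.** *Assume (1) and (2), with $h_1$ supported in $[-\tau,\tau]$. Suppose that, for some $\rho=\rho_p\to1$, all columns of $X$ have norm at most $\rho$ with probability at least $1/2$. For fixed $\alpha\in(0,1)$, every procedure with $\mathrm{mFDR}\le\alpha(1+o(1))$ satisfies*
$$\mathrm{mFNR}\ge L_p\,p^{-(\vartheta+\zeta)}.$$

## 3 The UPT Method and Upper Bound

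Write $G=X'X$ and $\tilde Y=X'Y$. With tuning parameters $(t_1,t_2,t_3)$, UPT has three steps.

1. Keep the indices in $\mathcal U=\{j:|\tilde Y_j|>t_1\}$.
2. Join distinct $i,k\in\mathcal U$ when $|G_{ik}|>(\log p)^{-2}$, and split $\mathcal U$ into connected components.
3. On each component $\mathcal I$, minimize
$$(\tilde Y^{\mathcal I}-G^{\mathcal I,\mathcal I}b)'(G^{\mathcal I,\mathcal I})^{-1}(\tilde Y^{\mathcal I}-G^{\mathcal I,\mathcal I}b)+t_2^2\|b\|_0\tag{3}$$
over $b\in\{0,t_3\}^{\mathcal I}$, and reject $H_j$ when $b_j\ne0$. Ties may be broken arbitrarily.

The display in Ji and Zhao says "maximize" and halves only the quadratic term. These are misprints: (3) is the criterion (1.4) of Ji and Jin, and it is the one used in Ji and Zhao's proof.

Let $1_T$ be the indicator vector of $T$. Expanding (3) shows that the rejected set $T\subseteq\mathcal I$ maximizes
$$Q(T)=1_T'\tilde Y-\frac{t_3}{2}\,1_T'G1_T-\Big(t-\frac{t_3}{2}\Big)|T|,\qquad t=\frac{t_2^2+t_3^2}{2t_3}.\tag{4}$$
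We use this form throughout. It needs no matrix inverse and makes sense for any real value of $t_2^2$. The number $t$ is the rejection threshold for an isolated survivor with $G_{jj}=1$.

Fix $A>0$, $\gamma\in(0,1)$ and $\omega_0\in(0,1/2)$. As in Ji and Zhao, the rows of $X$ satisfy
$$X_{i\cdot}'\overset{\rm iid}{\sim}N(0,\Omega/n),\qquad n=p^\varphi,\qquad 1-\vartheta<\varphi<1,\tag{5}$$
where $\Omega$ is a correlation matrix such that, for every $i$,
$$\sum_k|\Omega_{ik}|^\gamma\le A,\qquad \sum_{k<i}|\Omega_{ik}|\le\omega_0,\qquad \sum_{k>i}|\Omega_{ik}|\le\omega_0.\tag{6}$$
For the signals we assume
$$\operatorname{supp}h_1\subseteq[\tau,\,3\tau/2].\tag{7}$$
Ji and Zhao take $r>\vartheta$ and require support in $[\tau,(1+\eta)\tau]$, where their constant satisfies
$$\eta\le\frac{\vartheta r}{\vartheta+r}\min\Big\{\frac{2\vartheta}{r},\,1-\frac\vartheta r\Big\}.$$
Bounding the minimum by the average gives $\eta\le\vartheta/2<1/2$, so (7) is weaker than their condition.

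For a level $\alpha\in(0,1)$ and a constant $K$, their choice of $t_2$ is given by
$$(t_2^*)^2=2(\vartheta-\zeta)\log p+\frac{4r}{r+\vartheta-\zeta}\Big[\big(K-\tfrac12\big)\log\log p-\log M\Big],\qquad 
M=\frac{\alpha\sqrt\pi\,(r+\vartheta-\zeta)}{(2e)^K\sqrt r\,(1-\alpha)}.\tag{8}$$
For $t_2^*$ to be real for large $p$ one needs $\zeta\le\vartheta$, that is, $r\le4\vartheta$. This restriction is implicit in their theorem, and we state it explicitly. Proposition 4.1 shows that no reinterpretation of $t_2$ removes it.

**Theorem 3.1.** *Assume (1), (2) and (5)–(7), with $\vartheta<r\le4\vartheta$. Fix $\alpha\in(0,1)$, $q\in(0,\vartheta]$ and $K\ge0$. Then UPT with $t_1=\sqrt{2q\log p}$, $t_2^2=(t_2^*)^2$ and $t_3=\tau$ satisfies*
$$\mathrm{mFDR}\le\alpha(1+o(1))\qquad\text{and}\qquad \mathrm{mFNR}\le L_p\,p^{-(\vartheta+\zeta)}.$$

This is Theorem 3.2 of Ji and Zhao, with a wider signal range and with every $K\ge0$ in place of a sufficiently large $K$. Their statement prints the exponent as $-\vartheta+\zeta$. We prove the stronger, intended exponent, which appears in their proof and matches Theorem 2.1.

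The meaning of (8) becomes clear in terms of $t$. Since $r+\vartheta-\zeta=2\sqrt{r\vartheta}$, the parameter $r$ cancels, and $t$ equals
$$t^*(\vartheta)=s+\frac{(K-\frac12)\log\log p-\log M}{s},\qquad M=\frac{2\alpha\sqrt{\pi\vartheta}}{(2e)^K(1-\alpha)}.\tag{9}$$
Mills' ratio then gives
$$\bar\Phi\big(t^*(\vartheta)+o(1/\tau)\big)=(1+o(1))\,\frac{\alpha}{1-\alpha}\,\frac{\pi_1}{(2e\log p)^K}.\tag{10}$$
We show that (10) bounds the probability of a false rejection at each coordinate. In the original proof the factor $(2e\log p)^K$ pays for the sum over connected subgraphs. Here it is not needed, and in fact the mFDR tends to zero whenever $K>0$.

When $(\vartheta,r)$ is unknown, choose $t_0=\sqrt{2q_0\log p}$, let $J=\{j:\tilde Y_j>t_0\}$, and set
$$\hat\vartheta=\frac{\log(p/|J|)}{\log p},\qquad \hat t_3=\frac1{|J|}\sum_{j\in J}\tilde Y_j,\qquad \hat r=\frac{\hat t_3^2}{2\log p}.\tag{11}$$
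The *plug-in UPT* uses $t_3=\hat t_3$ and evaluates (8) at $(\hat\vartheta,\hat r)$. It rejects nothing if $|J|\in\{0,p\}$.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, suppose that the mean of $h_1$ is at most $\tau(1+o(1))$, and fix $q_0\in[\vartheta,r)$. Then both conclusions of Theorem 3.1 hold for the plug-in UPT.*

Theorem 3.3 of Ji and Zhao takes $q_0=q\le\vartheta$, subject to a lower bound on $q$ that involves the largest correlation. Theorem 3.2 proves their case $q=\vartheta$ without that bound. For $q<\vartheta$ their statement is false, by Proposition 4.2. The remedy of using separate thresholds for screening and estimation appears in Li and Zhong (2017; Theorem 5 of the arXiv version).

## 4 Counterexamples

The first example shows that Theorem 3.1 cannot be extended to any $r>4\vartheta$. Its mechanism is the signal cancellation discussed by Wasserman and Roeder (2009) and Ji and Jin (2012).

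**Proposition 4.1.** *Let $r>4\vartheta$ and $q=\vartheta$, and let $h_1$ be the point mass at $\tau$. There are $c>0$ and a design satisfying (5) and (6), with $A=2$ and some $\omega_0<1/2$, for which UPT has $\mathrm{mFNR}\ge p^{-(\vartheta+\zeta)+c}$ for large $p$, whatever $t_2$ and $t_3$ are.*

The second example concerns estimation below the threshold $s$. When $\vartheta-\zeta<q<\vartheta$, it satisfies all the hypotheses of Theorem 3.3 of Ji and Zhao.

**Proposition 4.2.** *In the setting of Theorem 3.1, let $\Omega=I_p$ and let $h_1$ be the point mass at $\tau$. If $q_0=q<\vartheta$, then the plug-in UPT has $\mathrm{mFDR}\to1$.*

## 5 Conclusion

The optimality of UPT follows from a Gaussian approximation and one deterministic lemma. The condition $r\le4\vartheta$ makes the leading term of the penalty nonnegative, and it also makes nearby pairs of signals rare enough to ignore. Because the lemma is deterministic, it applies unchanged when the tuning parameters are computed from the same data. For $r>4\vartheta$, UPT can miss the rate of Theorem 2.1. We have not studied other procedures in that range.

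## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc. B*, **57**, 289–300.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, **32**, 962–994.

Genovese, C. and Wasserman, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. *J. R. Statist. Soc. B*, **64**, 499–517.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms*, **24**, 234–248.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.*, **40**, 73–103.

Ji, P. and Zhao, Z. (2014). Optimal multiple testing in high-dimensional regression. arXiv:1404.2961. Theorem numbers refer to the version with this title.

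Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.*, **15**, 2723–2772.

Ke, Z. T., Liu, J. S. and Ma, Y. (2020). Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic. arXiv:2010.08132.

Li, J. and Zhong, P.-S. (2017). A rate optimal procedure for recovering sparse differences between high-dimensional means under dependence. *Ann. Statist.*, **45**, 557–590. arXiv:1410.2839.

Rabinovich, M., Ramdas, A., Jordan, M. I. and Wainwright, M. J. (2020). Optimal rates and trade-offs in multiple testing. *Statist. Sinica*, **30**, 741–762.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.*, **37**, 2178–2201.

## 6 Appendix

We write $\ell=\log p$ and take $p$ large. The bounds implied by $o(\cdot)$, $O(\cdot)$ and $L_p$ are nonrandom and uniform in the coordinate. An event has *overwhelming probability* if its complement has probability $O(p^{-D})$ for every fixed $D$.

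**Proof of Theorem 2.1.** Condition on the event that all column norms are at most $\rho$. This does not change the law of $(\beta,\epsilon)$. Let $a$ and $b$ be the resulting averages over $j$ of $P(\delta_j=1\mid\theta_j=0)$ and $P(\delta_j=0\mid\theta_j=1)$. Unconditionally, the expected number of false rejections is at least $p(1-\pi_1)a/2$, and that of true rejections is at most $p\pi_1$. The mFDR constraint therefore gives $a\le C\pi_1$ for a constant $C$.

Fix $X$ and all coefficients except $\beta_j$. Changing $\beta_j$ from zero to a value in $[-\tau,\tau]$ moves the mean of $Y$ by at most $\rho\tau$. By the Neyman–Pearson lemma, a test of size $x$ has type II error at least
$$\psi(x)=\Phi\big(\bar\Phi^{-1}(x)-\rho\tau\big).$$
The derivative $\psi'(x)=-\exp\{\rho\tau\bar\Phi^{-1}(x)-\rho^2\tau^2/2\}$ is negative and increasing. Jensen's inequality gives
$$b\ge\psi(a)\ge\psi(C\pi_1)=\bar\Phi(\tau-s+o(\tau))\ge L_p\,p^{-\zeta}.$$
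Finally, $\mathrm{mFNR}\ge\pi_1b/2$. ∎

The proof of Theorem 3.1 uses two lemmas. Let $\Gamma$ be obtained from $\Omega$ by replacing every entry of modulus at most $\kappa=\ell^{-4/(1-\gamma)}$ by zero. By (6), each row of $\Gamma$ has at most $A\kappa^{-\gamma}=L_p$ nonzero entries, and
$$\sum_k|\Omega_{ik}-\Gamma_{ik}|\le A\kappa^{1-\gamma}=A\ell^{-4},\qquad \sum_{k\ne i}|\Gamma_{ik}|\le2\omega_0<1.\tag{12}$$
By diagonal dominance, $\Omega$ and $\Gamma$ have their eigenvalues in $[1-2\omega_0,1+2\omega_0]$.

For nonzero $v\in\{0,\pm1\}^p$, put $\sigma(v)=\sqrt{v'\Gamma v}$. In the sum $\sum_{i<k}|v_iv_k\Gamma_{ik}|$, each $i$ in the support of $v$ contributes at most $\omega_0$, and the largest such $i$ contributes nothing. Hence
$$1+(1-2\omega_0)(\|v\|_0-1)\le\sigma(v)^2\le2\|v\|_0.\tag{13}$$

**Lemma 6.1.** *Assume (1), (2) and (5)–(7), with any $r>0$. There are a vector $Z\sim N(0,\Gamma)$, independent of $\beta$, and an event $\mathcal E$ of overwhelming probability on which*
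$$\|\tilde Y-\Gamma\beta-Z\|_\infty+\max_{i,k}|G_{ik}-\Gamma_{ik}|=O(\ell^{-3}).$$

**Proof of Lemma 6.1.** Given $(\beta,\epsilon)$, the vector $X'\epsilon$ is $N(0,\|\epsilon\|^2\Omega/n)$. Thus $X'\epsilon=n^{-1/2}\|\epsilon\|\,\Omega^{1/2}g$, where $g\sim N(0,I_p)$ is independent of $\beta$. With $Z=\Gamma^{1/2}g$,
$$\tilde Y-\Gamma\beta-Z=(G-\Omega)\beta+(\Omega-\Gamma)\beta+\Big(\frac{\|\epsilon\|}{\sqrt n}-1\Big)\Omega^{1/2}g+(\Omega^{1/2}-\Gamma^{1/2})g.$$

The standard bound $P(|\chi_n^2/n-1|>x)\le2e^{-nx^2/8}$, for $0<x<1$, shows that $|\chi_n^2/n-1|\le\ell/\sqrt n$ with overwhelming probability. For fixed $u$, the variable $u'Gu$ is distributed as $(u'\Omega u)\chi_n^2/n$. Polarization therefore gives, for fixed $u,v$ and with overwhelming probability,
$$|u'(G-\Omega)v|\le2\ell\,\|u\|\,\|v\|/\sqrt n.$$
Taking coordinate vectors and using (12) proves the claim about $G$.

Next take $u$ to be a coordinate vector and, conditionally on $\beta$, take $v=\beta$. By Chernoff's bound there are at most $2p\pi_1$ signals with overwhelming probability, and then $\|\beta\|^2\le L_pp^{1-\vartheta}$. Since $\varphi>1-\vartheta$, the first term of the decomposition is bounded by a negative power of $p$. The second is $O(\tau\ell^{-4})$ by (12).

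If $x$ is a unit eigenvector of $\Omega^{1/2}-\Gamma^{1/2}$ with eigenvalue $\lambda$, then $x'(\Omega-\Gamma)x=\lambda\,x'(\Omega^{1/2}+\Gamma^{1/2})x$. So $\Omega^{1/2}-\Gamma^{1/2}$ has operator norm $O(\ell^{-4})$. With overwhelming probability, every coordinate of $\Omega^{1/2}g$ and of $(\Omega^{1/2}-\Gamma^{1/2})g$ is within $\ell$ standard deviations of zero. Since $\|\epsilon\|^2\sim\chi_n^2$, the last two terms are then $O(\ell^2/\sqrt n)$ and $O(\ell^{-3})$ with overwhelming probability. ∎

Call distinct $i,k$ *neighbors* if $\Gamma_{ik}\ne0$, and measure distance in this nonrandom graph. On $\mathcal E$, every edge used by UPT joins two neighbors. Fix an integer $m$, depending only on $q/r$, such that
$$mt_1-3\tau\ge2\tau\sqrt{2m}.\tag{14}$$
Let $B_j$ be the set of indices within distance $m$ of $j$, so that $|B_j|\le L_p$. Define
$$W_j=\max\Big\{\frac{v'Z}{\sigma(v)}:\ v\in\{0,\pm1\}^p,\ \operatorname{supp}v\subseteq B_j,\ 1\le\|v\|_0\le m\Big\}.$$
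This is a maximum of at most $L_p$ standard normal variables, and it is independent of $\beta$. In particular,
$$P(W_j\ge x)\le L_p\,e^{-x^2/2},\qquad x\ge0.\tag{15}$$

**Lemma 6.2.** *Under the model conditions of Theorem 3.1, run UPT with the same $t_1$ and with any $t_3=\tau+o(\tau)$ and $t=s+o(\tau)$. There is a constant $c\in(0,1)$ such that the following holds on $\mathcal E$ whenever $\delta_j\ne\theta_j$ and $B_j$ contains at most one signal.*

*(a) If $j$ is the signal, then $W_j\ge\tau-s-o(\tau)$.*

*(b) If another index of $B_j$ is the signal, then $W_j\ge c\tau$.*

*(c) If $B_j$ contains no signal, then $Z_j\ge t-o(1/\tau)$ or $W_j\ge s+c\tau$.*

**Proof of Lemma 6.2.** Note that $\tau-s$ is a fixed positive multiple of $\tau$. Put $w=s-\tau/2$. The condition $\vartheta<r\le4\vartheta$ says exactly that $0\le w<\tau/2$.

*Screening.* Suppose that a signal $k$ within distance $m-1$ of $j$ is not in $\mathcal U$. Its neighbors lie in $B_j$, so $(\Gamma\beta)_k=\beta_k\ge\tau$. As $t_1\le s$, we get $W_j\ge-Z_k\ge\tau-s-o(1)$, which gives (a) or (b). We may therefore assume that any such signal survives. Then $j\in\mathcal U$, because $j$ is either a signal or rejected. Let $\mathcal I$ be its component.

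If $|\mathcal I|\ge m$, choose a connected subset of size $m$ containing $j$. Let $v$ carry the signs of $\tilde Y$ on this subset and vanish elsewhere. The vector $\Gamma v$ is supported in $B_j$, so (7) and (12) give
$$mt_1\le v'\tilde Y\le v'Z+\tfrac32(1+2\omega_0)\tau+o(1)\le v'Z+3\tau.$$
By (13) and (14), $W_j\ge2\tau$, which gives all three conclusions. We may therefore assume that $|\mathcal I|<m$.

*Cleaning.* Let $S$ be the set of signals in $\mathcal I$, so $|S|\le1$. A signal $k\notin\mathcal I$ with a neighbor in $\mathcal I$ is within distance $m-1$ of $j$. It therefore survives and lies in another component, which forces $\Gamma_{ik}=O(\ell^{-2})$ for all $i\in\mathcal I$. Hence
$$\tilde Y_i=\sum_{k\in S}\Gamma_{ik}\beta_k+Z_i+o(1/\tau),\qquad i\in\mathcal I.\tag{16}$$

Let $T$ be the rejected subset of $\mathcal I$, and put $v=1_T-1_S$ and $\sigma=\sigma(v)$. Since $v_j\ne0$, we have $\sigma\ge1$ and $W_j\ge v'Z/\sigma$. The optimality of $T$ gives
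$$0\le Q(T)-Q(S)=v'(\tilde Y-t_3G1_S)-\frac{t_3}{2}v'Gv-\Big(t-\frac{t_3}2\Big)(|T|-|S|).$$
Substitute (16), and use Lemma 6.1 and $|\mathcal I|<m$, to obtain
$$v'Z\ge\frac\tau2\sigma^2+w(|T|-|S|)-\sum_{k\in S}(\beta_k-\tau)(\Gamma v)_k-o(\tau).\tag{17}$$

In case (a), $S=\{j\}$ and $v_j=-1$. Thus $(\Gamma v)_j\le-1+2\omega_0<0$ and $|T|-|S|\ge-1$. By (17),
$$W_j\ge\frac{\tau\sigma}2-\frac w\sigma-o(\tau)\ge\frac\tau2-w-o(\tau)=\tau-s-o(\tau).$$

In case (b), $j\in T$, so $|T|\ge|S|$. For $k\in S$ we have $v_k\le0$, hence $(\Gamma v)_k\le2\omega_0$, while $0\le\beta_k-\tau\le\tau/2$. By (17),
$$W_j\ge\frac{\tau\sigma}2-\frac{\omega_0\tau}{\sigma}-o(\tau)\ge\Big(\frac12-\omega_0\Big)\tau-o(\tau).$$

In case (c), $S$ is empty and $j\in T$. If $T=\{j\}$, then $Q(T)\ge0$ reads $\tilde Y_j\ge t+t_3(G_{jj}-1)/2$, so $Z_j\ge t-o(1/\tau)$. Otherwise (13) gives $\sigma\ge\sqrt{2-2\omega_0}>1$, and (17) gives
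$$W_j+o(\tau)\ge\frac{\tau\sigma}2+\frac w\sigma=s+(\sigma-1)\Big(\frac\tau2-\frac w\sigma\Big)\ge s+(\sigma-1)(\tau-s).$$
Any sufficiently small constant $c$ now satisfies (b) and (c). ∎

**Proof of Theorem 3.1.** By (9), Lemma 6.2 applies with $t=t^*(\vartheta)$. The set $B_j$ contains a signal with probability at most $L_p\pi_1$, and two or more with probability at most $L_p\pi_1^2$. The latter bound also absorbs $P(\mathcal E^c)$. Part (a), the bound (15) and the independence of $Z$ and $\beta$ give
$$P(\theta_j=1,\delta_j=0)\le L_p\pi_1p^{-\zeta}+L_p\pi_1^2\le L_p\,p^{-(\vartheta+\zeta)},\tag{18}$$
because $\zeta\le\vartheta$. In the same way, parts (b) and (c) give
$$P(\theta_j=0,\delta_j=1)\le\bar\Phi\big(t^*(\vartheta)-o(1/\tau)\big)+L_p\Big(e^{-(s+c\tau)^2/2}+\pi_1e^{-c^2\tau^2/2}+\pi_1^2\Big).$$
Each of the last three terms is smaller than $\pi_1$ by a power of $p$. By (10),
$$P(\theta_j=0,\delta_j=1)\le(1+o(1))\frac{\alpha}{1-\alpha}\,\frac{\pi_1}{(2e\ell)^K}\le(1+o(1))\frac{\alpha}{1-\alpha}\,\pi_1.\tag{19}$$

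Since $\zeta>0$, (18) shows that the expected number of true rejections is $p\pi_1(1-o(1))$. Together with (19), this gives $\mathrm{mFDR}\le\alpha(1+o(1))$. The expected number of acceptances is $p(1-o(1))$, so (18) also gives the bound on the mFNR. ∎

**Proof of Theorem 3.2.** It suffices to show that, outside an event of probability $O(p^{-2})$,
$$|J|=p\pi_1(1+o(1)),\qquad \sum_{i\in J}\tilde Y_i=p\pi_1\tau(1+o(1)).\tag{20}$$
Indeed, (20) gives $\hat\vartheta=\vartheta+o(1/\ell)$ and $\hat t_3=\tau+o(\tau)$. The identity (9) holds for all positive values of $\vartheta$ and $r$, so the plug-in value of $t$ is $t^*(\hat\vartheta)$. The derivative of $t^*$ near $\vartheta$ is $O(\sqrt\ell)$, so $t^*(\hat\vartheta)=t^*(\vartheta)+o(1/\tau)$. Lemma 6.2 is deterministic and $p^{-2}\le\pi_1^2$. Hence the proof of Theorem 3.1 applies with $\mathcal E$ intersected with the event (20).

Put $V=\Gamma\beta+Z$. Call $i$ *irregular* if $\theta_i=0$ and $V_i>t_0-\ell^{-2}$, or if $\theta_i=1$ and $|V_i-\beta_i|>\sqrt\tau$. We claim that this has probability $o(\pi_1)$. Two or more signals among $i$ and its neighbors occur with probability at most $L_p\pi_1^2$. Three cases remain.

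* There is no signal among them. Irregularity requires $Z_i>s-\ell^{-2}$, which has probability $O(\pi_1/s)$.
* The only signal is $i$. This case contributes at most $\pi_1P(|Z_i|>\sqrt\tau)=o(\pi_1)$.
* The only signal is a neighbor. Then $V_i\le\omega_0\tau+R_i+Z_i$, where $R_i=\sum_k|\Gamma_{ik}|(\beta_k-\tau)_+$. The condition on the mean of $h_1$ gives $ER_i=o(\pi_1\tau)$. Since $t_0\ge\tau/2$, irregularity requires $R_i$ or $Z_i$ to exceed $c'\tau$, where $c'=(1/2-\omega_0)/3$. By Markov's inequality and independence, this case contributes at most $o(\pi_1)+L_p\pi_1\bar\Phi(c'\tau)=o(\pi_1)$.

To count the irregular indices we split them into independent families, a device of Hoeffding developed by Janson (2004). Color the indices greedily with at most $L_p$ colors, so that distinct indices within distance two have different colors. Within one color the irregularity events are independent, since they involve disjoint sets of coefficients and uncorrelated coordinates of $Z$.

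A sum $N$ of independent indicators satisfies $Ee^N\le e^{2EN}$, and hence $P(N>2EN+\ell^2)\le e^{-\ell^2}$. Summing over the colors shows that, with overwhelming probability, there are at most $o(p\pi_1)+L_p=o(p\pi_1)$ irregular indices.

By Chernoff's bound, with overwhelming probability $\sum_i\theta_i=p\pi_1(1+o(1))$ and $\sum_i\beta_i=p\pi_1\tau(1+o(1))$. On $\mathcal E$, since $q_0<r$, a regular index belongs to $J$ exactly when it is a signal, and then $\tilde Y_i=\beta_i+o(\tau)$. Finally, $\|Z\|_\infty\le\sqrt{6\ell}$ with probability at least $1-2p^{-2}$, and on $\mathcal E$ this gives $\|\tilde Y\|_\infty=O(\tau)$. The irregular indices therefore change the two quantities in (20) by only $o(p\pi_1)$ and $o(p\pi_1\tau)$. This proves (20). ∎

**Proof of Proposition 4.1.** Let $\Omega$ be block diagonal with blocks $\begin{pmatrix}1&-a\\-a&1\end{pmatrix}$, where $0<a<1/2$, and with one block of size one if $p$ is odd. Then (6) holds with $A=2$ and $\omega_0=a$, and $\Gamma=\Omega$ for large $p$.

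Both indices of a block are signals with probability $\pi_1^2$. For an index $j$ of such a block, Lemma 6.1 gives $\tilde Y_j=(1-a)\tau+Z_j+o(1)$ on $\mathcal E$. So $j$ is lost in Step 1 if $(1-a)\tau+Z_j\in[s-2,s-1]$. Since $\mathcal E$ has overwhelming probability,
$$\mathrm{mFNR}\ge L_p\,p^{-f(a)},\qquad f(a)=2\vartheta+\big((1-a)\sqrt r-\sqrt\vartheta\big)^2.$$
Now
$$\vartheta+\zeta-f(1/2)=\tfrac14\big(\sqrt r-2\sqrt\vartheta\big)\big(3\sqrt r+2\sqrt\vartheta\big)>0.$$
Taking $a$ close enough to $1/2$ proves the claim. ∎

**Proof of Proposition 4.2.** Here $\Gamma=I_p$, so the $Z_j$ are independent. On $\mathcal E$,
$$\#\{j:Z_j>t_1+1\}\le|J|\le\#\{j:Z_j>t_1-1\}+\sum_j\theta_j.$$
Since $q<\vartheta$, both bounds are $p^{1-q+o(1)}$ with probability tending to one. Thus, with probability tending to one, $\hat\vartheta=q+o(1)$ and $t_1\le\hat t_3\le\|\tilde Y\|_\infty=O(\tau)$. By (9), the plug-in threshold is then $t=t_1(1+o(1))$.

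On $\mathcal E$ every component is a single index. Fix $q'\in(q,\vartheta)$. By (4), with probability tending to one every $j$ with $Z_j>\sqrt{2q'\ell}$ is rejected, and there are $p^{1-q'+o(1)}$ such indices. The expected number of true rejections is at most $p^{1-\vartheta}$. Hence $1-\mathrm{mFDR}\le L_p\,p^{q'-\vartheta}\to0$. ∎
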